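# The Limits of Prospective FDR-Controlled Discovery from Rare Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

GraphBet registers destination sets in a temporal graph, bets on later interactions, and controls the false discovery rate (FDR) under history-dependent nulls. We ask how much any procedure with that guarantee can discover when most candidates are never hit again.

We first prove a finite-sample converse for streams with rare hits. It allows dynamic references, adaptive registration and overlapping sets. We then solve a sparse model with one context, a uniform reference on $N$ destinations, a bounded enrichment profile with moments $m_i$, and $n\approx N^{1-\theta}$ events. For disjoint sets of bounded size, and away from boundary exponents, the best probability of making a prescribed number of discoveries at level $\alpha$ converges to $\min\{1,\alpha m_k/m_{k-r}\}$. The integers $k$ and $r$ are determined by the horizon, the target and the slot budget.

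Up to an initial coin toss, GraphBet attains this limit using bets of negative expected log growth, whereas its log-growth oracle has power $O(n/N)$. If single destinations are reported and validity is required only for i.i.d. streams, $m_{k-r}$ is replaced by the value of a truncated moment problem. For a source that visits a hidden half of the destinations uniformly, at $\alpha=0.1$, GraphBet with calibrated bets needs $\Omega(N)$ events. The critical exponent is $4/5$ for the best procedure with $n$ slots, and $2/3$ under i.i.d. validity.

## 1 Introduction

GraphBet (Anonymous, 2027) tests whether a nominated set of destinations receives more later activity than a reference law allows. Its validity theory covers arbitrary history-dependent streams. Its power theory gives sufficient conditions: a candidate is detected once signal minus betting regret has accumulated past a threshold. This leaves open whether other bets, nominations or multiple-testing rules could succeed much sooner.

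Consider a customer who buys uniformly from an unknown half of a catalogue of $N$ products, against a uniform reference. Nomination is easy, since every purchased product is enriched. However, a given product is bought again only after about $N/2$ further events. Any earlier discovery must come from the few products that happen to recur. The question is what those recurrences can certify.

The answer depends on three things: the largest number of recurrences in the stream, the number that can fall after registration, and whether the analyst must guard against preferences that change over time.

Our contributions are as follows.

- We prove a converse to GraphBet's FDR guarantee for streams with rare hits (Theorem 1). For every valid procedure, the reciprocal post-registration likelihood ratios of the reported slots must average at most about $\alpha$ in expectation. The procedure need not use e-values.
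- In a sparse single-context model, we find the exact limiting power for disjoint sets of bounded size, away from boundary exponents (Theorem 2). It is a step function of the horizon and slot budget. For flat profiles and at most $n$ slots, the same limit holds with arbitrary overlap.
- In that model, we show that calibrated bets cannot approach the limit (Proposition 3). GraphBet needs to overstate hit probabilities by a factor of order at least $N/n$. The optimal bets we construct have expected regret larger than their signal.
- We find the exact limiting power for single destinations when only i.i.d. validity is required (Theorem 4). Comparing the two limits shows that protection against history dependence can cost a polynomial factor in time.

## 2 Related work

**Limits of multiple testing.** Genovese & Wasserman (2004) observed that the null proportion of a mixture is only partly identified. Chi (2007) showed that bounded likelihood ratios create a smallest usable FDR level. Theorem 1 is a sequential counterpart of these ideas, in which all hypotheses share one stream and are selected from it. Rabinovich et al. (2017) and Nie & Wu (2023) give optimal tradeoffs for independent test statistics.

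Among sequential results, Lin et al. (2026) bound the samples needed to reject all nonnulls under adaptive sampling, with a lower bound for simple hypotheses. Dubey & Huo (2026) obtain first-order optimal delays for intersection hypotheses in a fixed family as $\alpha\to0$. Both work with log-growth rates, which do not determine power in our regime. Zhang et al. (2026) study the cost of verifying one selected witness on fresh i.i.d. records. We know of no earlier matching bounds for adaptively registered slots under history-dependent nulls.

**Betting with a deadline.** Taga et al. (2026) show that a bettor who is behind schedule can benefit from betting above the Kelly stake. Koning & van Meer (2025) turn a fixed-horizon test into a test martingale by conditioning, and we use their device. Our contribution is its optimality among FDR procedures and the polynomial gap from log-optimal betting.

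**Collisions and moments.** Uniformity testing takes order $N^{1/2}$ samples (Paninski, 2008). Testing uniformity on an unknown support takes order $N^{2/3}$ (Batu & Canonne, 2017), and estimating the $k$th power sum takes order $N^{1-1/k}$ (Acharya et al., 2017). These results concern a property of the whole distribution, whereas we must name destinations.

For Theorem 4 we borrow the moment-matching method of Raskhodnikova et al. (2009) and Valiant (2011). We also borrow the idea of optimizing over all plausible mixing laws (Brennan et al., 2020; Ignatiadis & Wager, 2022). The proof of Theorem 1 hides adaptive draws inside random sets chosen in advance, an idea used in smoothed online learning by Haghtalab et al. (2021).

## 3 Problem setup

**Streams and rules.** Event $t\le n$ reveals a context $C_t$ and then a destination $V_t$, both from finite sets. A *law* specifies their conditional distributions after every history. The reference $q_{0,t}$ is a known destination distribution depending on the past and on $C_t$.

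A *rule* has an independent random seed and at most $K$ slots. Slot $j$ is born at a stopping time $B_j\ge0$, when it freezes a context $c_j$ and a nonempty set $A_j$ of at most $a$ destinations. A *hit* is an event $t>B_j$ with $C_t=c_j$ and $V_t\in A_j$. Let $H_j$ count the hits up to time $n$. The rule reports a set $\mathcal D$ of born slots, which may be any function of the seed and the stream. Stopped and accumulated reports are special cases.

Slot $j$ is *null* under a law $P$ if, on every reachable continuation after its birth, the conditional probability of $A_j$ is at most $q_{0,t}(A_j)$ whenever $C_t=c_j$. For fixed $\alpha\in(0,1)$, a rule is *valid* if

$$\mathbb E_P\frac{\#\{j\in\mathcal D: j\text{ is null}\}}{|\mathcal D|\vee1}\le\alpha\qquad\text{for every law }P.$$

GraphBet imposes the null inequality only at active updates. A slot that is null here is therefore null there, and our converses apply to every procedure with its guarantee. A rule is *disjoint* if it puts each destination in at most one slot.

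**GraphBet.** Write $p_0=q_{0,t}(A_j)$. When $p_0\in[\varepsilon,1-\varepsilon]$, a slot chooses a predictable $\widehat p\in[p_0,1-\varepsilon]$. Its wealth starts at one and is multiplied by $\widehat p/p_0$ on a hit and by $(1-\widehat p)/(1-p_0)$ on a miss. Unfilled slots keep wealth one. After registration closes, e-BH (Wang & Ramdas, 2022) reports the $R$ wealthiest slots, where $R$ is the largest integer for which all of them have wealth at least $K/(\alpha R)$. This report is valid by Corollary 4 of Anonymous (2027).

**The sparse model.** There is one context, and the reference is uniform on $N$ destinations. Fix a *profile* $\mu\ne\delta_1$, a probability measure on $[0,w]$ with mean one, and put $m_i=\int x^i\,d\mu$. Choose $x\in[0,w]^N$ with mean exactly one and

$$N^{-1}\textstyle\sum_v x_v^i=m_i+O(1/N)\qquad\text{for each fixed }i.$$

Averaging the quantile function of $\mu$ over $N$ equal intervals gives such a vector. Under $Q_N$, the coordinates of $x$ are permuted uniformly at random, and destinations are then drawn independently with probabilities $x_v/N$. The *flat* profile $(1-1/w)\delta_0+(1/w)\delta_w$ has $m_i=w^{i-1}$ for $i\ge1$.

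The horizon, slot budget and discovery target are

$$n=\lceil N^{1-\theta}\rceil,\qquad K=\lceil N^{\sigma}\rceil,\qquad d=\lceil N^{\kappa}\rceil,$$

where $0<\theta<1$, $\sigma\le1$ and $0\le\kappa<\min\{\sigma,1-\theta\}$. The *power* of a rule is $Q_N(|\mathcal D|\ge d)$. Define

$$k=\Big\lfloor\frac{1-\kappa}{\theta}\Big\rfloor,\qquad r=\Big\lfloor\frac{\sigma-\kappa}{\theta}\Big\rfloor,\qquad \ell=\Big\lfloor\frac1\theta\Big\rfloor.$$

We exclude boundary exponents by assuming that none of these three ratios is an integer. With $u=n/N$, this gives

$$Nu^{k+1}\ll d\ll Nu^k,\qquad Ku^{r+1}\ll d\ll Ku^r,\qquad Nu^{\ell+1}\ll1\ll Nu^\ell.\tag{1}$$

Thus $k$ is the largest visit count reached by $d$ destinations, $r$ is the largest hit count that $d$ slots can expect, and $\ell$ is the largest visit count in the stream. Limits are taken as $N\to\infty$ with $a$, $\alpha$, $\mu$ and the exponents fixed.

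## 4 Two procedures

### 4.1 GraphBet with deadline bets

Suppose $1\le r\le k-1$. Take two consecutive blocks of $n'=\lfloor n/2\rfloor$ events, and put

$$\pi_s=\mathbb P\{\mathrm{Bin}(n',1/N)\ge s\},\qquad K'=\min\{K,\lfloor N\pi_{k-r}/2\rfloor\}.$$

After the first block, choose $K'$ destinations uniformly among those visited at least $k-r$ times, and register them as singletons. If there are too few, register them all and pad.

Each slot then bets on receiving at least $r$ hits in the second block. With $\omega=1/\log N$, its wealth after $s$ events and $h$ hits is

$$E(s,h)=\omega+\frac{1-\omega}{\pi_r}\,\mathbb P\{h+\mathrm{Bin}(n'-s,1/N)\ge r\}.\tag{2}$$

At the end, apply e-BH to the $K'$ slots. Appendix B checks that, for large $N$, this is a GraphBet procedure with $\varepsilon=1/N$. It does not use $\mu$.

### 4.2 A moment certificate for i.i.d. streams

Let $X_v$ count the visits to $v$. Define

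$$\widehat m_i=N^{i-1}\sum_v\binom{X_v}{i}\Big/\binom ni,\qquad \Psi(\nu)=\int_{[0,1]}x^k\,d\nu.$$

Let $\xi=\xi_N\to0$ be the deterministic tolerance from Appendix D.1. Let $\widehat\rho$ be the supremum of $\Psi(\nu)$ over probability measures on $[0,\infty)$ whose first $\ell$ moments $M_i$ are finite and satisfy $|\widehat m_i-M_i|\le\xi M_i$. An empty supremum is zero. Report $\mathcal C=\{v:X_v\ge k\}$ if

$$\tau_N\,\widehat\rho\le(\alpha-\xi)\,|\mathcal C|,\qquad \tau_N=\binom nk N^{1-k},\tag{3}$$

and report nothing otherwise. This procedure does not use $\mu$ either.

## 5 Theory

The first result does not assume the sparse model.

**Theorem 1** (Converse for rare hits). *Let $Q$ be a law with conditional destination probabilities $q_t(v)\le b$ after every history. Suppose that on every history each context can occur at most $L$ times. Put $\lambda=aLb$ and*

$$W_j=\prod_{t\text{ a hit of }j}\max\Big\{1,\frac{q_t(V_t)}{q_{0,t}(V_t)}\Big\}.$$

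*Then every valid rule satisfies, for every $\delta\in(0,1)$,*

$$\mathbb E_Q\Big[\frac1{|\mathcal D|\vee1}\sum_{j\in\mathcal D}\frac{(1-\delta)^{H_j+1}}{W_j}\Big]\le\alpha+n\,e^{-\delta^2/\lambda}.\tag{4}$$

Here $\lambda$ bounds the expected hits per slot, and the inequality is informative when $\lambda\log n$ is small. For a singleton, $W_j$ is the product of the hit factors of the unclipped log-optimal bet. The proof, in Appendix A, imitates $Q$ by a mixture of laws under which slot $j$ is null with posterior probability at least about $1/W_j$.

**Theorem 2** (Exact limit of prospective discovery). *Consider the sparse model.*

1. *The supremum of the power over valid disjoint rules converges to*
$$\min\Big\{1,\ \alpha\,\frac{m_k}{m_{k-r}}\Big\}.\tag{5}$$
2. *If $\alpha m_k>m_{k-r}$, the procedure of Section 4.1, with $r$ replaced by $\min\{r,k-1\}$, has power tending to one. The expected final log wealth of each born slot tends to $-\infty$.*
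3. *Every valid rule, disjoint or not, has power at most $\alpha w^r+o(1)$. Hence, for the flat profile with $\sigma\le1-\theta$, (5) is also the limit over all valid rules.*

When $\sigma=1$, every destination can be registered before any data arrive, and (5) equals $\min\{1,\alpha m_k\}$. Since $m_0=m_1=1$, a budget of $n$ slots achieves the same value. Smaller budgets multiply the critical FDR level by exactly $m_{k-r}$.

**Proposition 3** (Calibrated bets need linear time). *Under $Q_N$, for any $n$, consider GraphBet with any budget, any births and any sets of size at most $a$. Suppose all bets, including those of mixed experts, satisfy $\widehat p\le\Lambda p_0$ for some $\Lambda\ge1$. The probability that some e-BH report up to time $n$ is nonempty is at most*

$$\frac{\alpha}{1-\alpha}\big(e^{aw\Lambda n/N}-1\big).$$

The log-growth oracle bets the larger of $p_0$ and the true hit probability, so it has $\Lambda=w$. Its power is $O(n/N)$ even if it knows the hidden permutation. Nonvanishing power requires $\Lambda=\Omega(N/n)$. Appendix C gives the proof.

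For the last result, a rule reports single destinations. Call it *i.i.d.-valid* if its FDR is at most $\alpha$ under every i.i.d. law $q$, where $v$ is null when $q(v)\le1/N$. These nulls do not depend on a birth time, so no slots are needed. Define

$$\rho=\sup\Big\{\Psi(\nu):\ \int x^i\,d\nu=m_i\ \ (0\le i<\ell),\quad\int x^\ell\,d\nu\le m_\ell\Big\},\tag{6}$$

where $\nu$ ranges over probability measures on $[0,\infty)$.

**Theorem 4** (Exact limit under i.i.d. validity). *In the sparse model, the supremum of the power over i.i.d.-valid rules converges to $\min\{1,\alpha m_k/\rho\}$, read as one if $\rho=0$. If $\alpha m_k>\rho$, the procedure of Section 4.2 is i.i.d.-valid and has power tending to one.*

We always have $\rho\le1\le m_{k-r}$. Theorems 2 and 4 evaluate power on the same data law. The gap between them comes from the class of laws under which FDR must be controlled.

## 6 Examples

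### 6.1 A hidden subset

Take the flat profile with $\alpha w<1$, and let $d=1$. Put $r_*=\lceil\log(1/\alpha)/\log w\rceil$. With $K=n$, Theorem 2 gives limiting power one exactly when $\theta<1/(r_*+1)$. The critical exponent of $n$ is therefore $1-1/(r_*+1)$, which tends to one as $\alpha\to0$.

Under i.i.d. validity the critical exponent is $2/3$ for every such $\alpha$. If $\ell\le2$, then $\delta_1$ is feasible in (6), so $\rho=1$ and the limiting power is at most $\alpha w$. If $\ell\ge3$, every feasible $\nu$ satisfies

$$\int x(x-w)^2\,d\nu\le m_3-2wm_2+w^2m_1=0.$$

Such a $\nu$ is supported on $\{0,w\}$, so $\rho=0$.

Table 1: The customer of Section 1, with $w=2$, $\alpha=0.1$ and $d=1$. Sets have bounded size.

| Class of rules | Critical exponent of $n$ | Limiting power just below it |
|---|---|---|
| GraphBet with $\widehat p/p_0$ bounded | at least $1$ | $0$ at every exponent below $1$ |
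| All valid rules, $K\approx\sqrt N$ | $7/8$ | $0.8$ |
| All valid rules, $K=n$ | $4/5$ | $0.8$ |
| Valid disjoint rules, $K=N$ | $4/5$ | $0.8$ |
| I.i.d.-valid rules | $2/3$ | $0.2$ |

### 6.2 Overlap with a much larger budget

Some restriction on overlap or budget is needed in Theorem 2. Take the flat profile with $w=4$, $\alpha=0.1$, $d=1$ and $1/3<\theta<1/2$. Disjoint rules have limiting power at most $0.4$.

Instead use $K=\binom{n'}5$ slots, and register every five-element set of destinations seen in the first block. Bet on five hits as in (2), with $p_0=5/N$ and $\pi=\mathbb P\{\mathrm{Bin}(n',5/N)\ge5\}\sim(5u/2)^5/5!$. Miss factors are at least $\omega\pi$, so $\varepsilon=\min\{1/N,\omega\pi/2\}$ is admissible.

By (9) below, about $n'wu/2$ destinations appear in both blocks. Hence at least $(1-o_P(1))K(wu/2)^5$ slots win. Since $\alpha w^5\,5!/5^5>3.9$, e-BH reports them with probability tending to one.

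## 7 Discussion

In the sparse model, registration followed by betting and e-BH is optimal within the classes covered by Theorem 2. What must change is the objective for the bets. Expected log growth describes a typical slot, while every early discovery comes from an atypical one. A small slot budget can also be costly, because it lowers the number of post-registration hits that any slot will see.

The results have limits. Theorem 1 gives little information when some destinations have large predictive probability. The exact limits assume one context, a uniform reference and a bounded profile. We do not treat boundary exponents, and we do not determine the exact limit for overlapping sets with a general profile or a large budget.

## 8 Conclusion

In the sparse model, the critical FDR level for prospective discovery with disjoint bounded sets is $m_{k-r}/m_k$. GraphBet reaches it with deadline bets and fails at every sublinear horizon with calibrated ones. Requiring validity only for i.i.d. streams changes the critical level to $\rho/m_k$, which can be zero.

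## A Proof of the general converse

### A.1 A one-step coupling

Call a random set *$\eta$-random* if it contains each destination independently with probability $\eta$.

**Lemma 5.** *Let $q$ and $q_0$ be distributions on a finite set with $\max q\le b$. Let $\delta,\eta\in(0,1)$ and $M=\delta\eta/b$. There is a random triple $(S,V,V')$ with the following properties.*

1. *$S$ is $\eta$-random, $V\sim q$, and $\mathbb P(V\ne V')\le e^{-M}$.*
2. *$\mathbb P(V'=v\mid S)\le q_0(v)$ whenever $v\notin S$.*
3. *For every set $A$ and every $v$ with $q(v)>0$,*
$$\mathbb P(S\cap A=\varnothing\mid V=v)\ge(1-\eta)^{|A|}\times\begin{cases}1,&v\notin A,\\(1-\delta)\min\{1,q_0(v)/q(v)\},&v\in A.\end{cases}$$

*Proof.* Put $f=(1-\delta)\min\{q,q_0\}$, $z=1-\sum_vf(v)\ge\delta$, and $\bar q=(q-f)/z$. Then $\bar q$ is a distribution with $M\bar q(v)\le\eta$.

Independently draw $J\sim\mathrm{Poi}(M)$ and $U_1,U_2,\ldots\sim\bar q$. The set $\{U_1,\dots,U_J\}$ contains each $v$ independently with probability $1-e^{-M\bar q(v)}\le\eta$. We can therefore choose an independent set $S'$ such that $S=\{U_1,\dots,U_J\}\cup S'$ is $\eta$-random.

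Toss an independent coin. With probability $z$ set $V=U_1$, and otherwise draw $V$ independently from $f/(1-z)$. Set $V'=V$ if $J\ge1$, and draw $V'$ independently from $q_0$ if $J=0$. This gives property 1.

On the first branch with $J\ge1$ we have $V'\in S$. So for $v\notin S$,

$$\mathbb P(V'=v\mid S)=f(v)\,\mathbb P(J\ge1\mid S)+q_0(v)\,\mathbb P(J=0\mid S)\le q_0(v).$$

For property 3, the second branch contributes $f(v)(1-\eta)^{|A|}$ to $\mathbb P(S\cap A=\varnothing,V=v)$. On the first branch, $S\setminus\{U_1\}$ is contained in $\{U_2,\dots,U_{J+1}\}\cup S'$, which is $\eta$-random and independent of $U_1$. If $v\notin A$, that branch thus contributes at least $z\bar q(v)(1-\eta)^{|A|}$. Divide by $q(v)=f(v)+z\bar q(v)$. □

### A.2 Proof of Theorem 1

Take $\eta=\delta/(aL)$, so that $M=\delta^2/\lambda$. We define two joint distributions of the stream and a table $\mathbf S=(S_{c,i})$, indexed by contexts $c$ and integers $1\le i\le L$.

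In both, contexts follow the conditional distributions of $Q$. At the $i$th occurrence of $c$, apply Lemma 5 to the current $(q_t,q_{0,t})$ with fresh randomness, and store its set as $S_{c,i}$. Under $Q^*$ the destination is $V$, and under $P^*$ it is $V'$. Unused entries are filled with independent $\eta$-random sets, and the rule's seed is independent of everything. The stream has law $Q$ under $Q^*$. Coupling the two constructions until their first disagreement gives $\mathrm{TV}(P^*,Q^*)\le ne^{-M}$.

Call slot $j$ *clear* if $A_j\cap S_{c_j,i}=\varnothing$ for every $i$ larger than the number of occurrences of $c_j$ up to time $B_j$. Let $Z\in[0,1]$ be the number of clear reported slots divided by $|\mathcal D|\vee1$.

*Upper bound on $Z$.* Each stored set is $\eta$-random whatever the past. The probability mass function of $P^*$ therefore factors into that of a table of independent $\eta$-random sets and that of a stream law $P_{\mathbf S}$. The destination distribution of $P_{\mathbf S}$ is that of $V'$ given the relevant entry.

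By property 2, a clear slot satisfies the null inequality on every continuation, so it is null under $P_{\mathbf S}$. Validity under each $P_{\mathbf S}$ gives $\mathbb E_{P^*}Z\le\alpha$. Hence $\mathbb E_{Q^*}Z\le\alpha+ne^{-M}$.

*Lower bound on $Z$.* Under $Q^*$, condition on the stream and the seed, which fixes the births and the report. Each coupling depends only on the observed history, so the table entries are conditionally independent. The entry used at event $t$ has the distribution of $S$ given $V=V_t$, and unused entries remain $\eta$-random. Clearness involves at most $L$ entries. By property 3, slot $j$ is clear with conditional probability at least

$$(1-\eta)^{aL}\,\frac{(1-\delta)^{H_j}}{W_j}\ge\frac{(1-\delta)^{H_j+1}}{W_j}.$$

Averaging over $j\in\mathcal D$ and taking expectations proves (4). □

## B Proof of the prospective limit

### B.1 Preliminary estimates

**Lemma 6.** *Under $Q_N$, consider a history of positive probability, of length at most $n$, in which $v$ appears $i$ times. The posterior distribution of the coordinate index assigned to $v$ is a mixture of distributions. Each has weights proportional to $x_s^i$ on a set of at least $N-n$ indices $s$, where $0^0=1$.*

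*Proof.* Condition also on the indices assigned to the other observed destinations. The prior for $v$ is uniform on the remaining indices, and the likelihood is proportional to $x_s^i$. □

Define the predictive law $q_t$ of $Q_N$ to be uniform on histories of probability zero. Then $q_t(v)\le w/N$ always. On histories of positive probability where $v$ has appeared $i$ times, with $i$ fixed, Lemma 6 gives

$$Nq_t(v)\le\frac{\sum_sx_s^{i+1}}{\sum_sx_s^i-nw^i}=(1+O(u))\frac{m_{i+1}}{m_i}.\tag{7}$$

By Cauchy–Schwarz the ratios $m_{i+1}/m_i$ are nondecreasing, and the first equals one.

Given the permutation and the history at birth, $H_j$ is stochastically dominated by $\mathrm{Bin}(n,aw/N)$. So, conditionally,

$$\mathbb P(H_j\ge h)\le(awu)^h.\tag{8}$$

Likewise, the expected number of destinations visited at least $i$ times is at most $N(wu)^i$.

### B.2 The converses in Theorem 2

Let $G_j$ be the largest number of visits to a member of $A_j$ up to time $B_j$. Call a slot *ordinary* if $H_j\le r$ and $G_j+H_j\le k$.

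By (8), the expected number of slots with $H_j>r$ is $O(Ku^{r+1})$. If $G_j+H_j>k$, then $G_j\ge i$ and $H_j\ge k+1-i$ for some $0\le i\le k+1$. For a disjoint rule, the expected number of slots with $G_j\ge i$ is at most $N(wu)^i$. Applying (8) again, the expected number with $G_j+H_j>k$ is $O(Nu^{k+1})$. By (1), the expected number of slots that are not ordinary is $o(d)$.

The $s$th hit of slot $j$ lands on a destination with at most $G_j+s-1$ earlier visits. For an ordinary slot, (7) and the monotonicity of the ratios give

$$W_j\le(1+o(1))\prod_{i=G_j}^{G_j+H_j-1}\frac{m_{i+1}}{m_i}\le(1+o(1))\frac{m_k}{m_{k-r}}.$$

Apply Theorem 1 with $L=n$, $b=w/N$ and $\delta=u^{1/4}$. Its error term $n\exp\{-u^{-1/2}/(aw)\}$ tends to zero. On the event $|\mathcal D|\ge d$, the fraction of reported slots that are not ordinary is at most their total number divided by $d$. Uniformly over rules, we obtain

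$$(1-o(1))\,\frac{m_{k-r}}{m_k}\,\big\{Q_N(|\mathcal D|\ge d)-o(1)\big\}\le\alpha+o(1).$$

This is the upper bound in part 1.

For part 3, discard only the slots with $H_j>r$, which does not require disjointness. The remaining slots have $W_j\le w^r$, and the same argument applies. If $\sigma\le1-\theta$, then $r\le k-1$, so the flat profile has $m_k/m_{k-r}=w^r$.

### B.3 Attainment in Theorem 2

If $r=k$, replace $r$ by $k-1$. This preserves both (5) and the relation $Ku^r\gg d$. If now $r=0$, then (5) equals $\alpha$, which is attained by reporting $d$ fixed singletons with probability $\alpha$. So assume $1\le r\le k-1$, and put $i=k-r$.

*Admissibility.* With $p_0=1/N$, the function (2) satisfies $E(0,0)=1$ and

$$E(s,h)=p_0E(s+1,h+1)+(1-p_0)E(s+1,h).$$

It is therefore the wealth produced by the bets $\widehat p=p_0E(s+1,h+1)/E(s,h)$. Monotonicity in $h$ gives $\widehat p\ge p_0$. Since $\omega\le E\le1/\pi_r$, we have $\widehat p\le1/(N\omega\pi_r)\to0$. The bets are admissible with $\varepsilon=1/N$ for large $N$, so the rule is valid.

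*Power.* Uniformly in $x\in[0,w]$, we have $\mathbb P\{\mathrm{Bin}(n',x/N)\ge s\}=(1+O(u))x^s\pi_s$, and $\pi_s\sim(u/2)^s/s!$. Let $F$ count the destinations with at least $i$ visits in the first block. Let $F'$ count those among them with at least $r$ visits in the second.

Given the permutation, the blocks are independent, and multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). Thus $F$ and $F'$ are sums of indicators with nonpositive covariances, and their variances are at most their means. Both means diverge, so

$$F=(1+o_P(1))N\pi_im_i,\qquad F'=(1+o_P(1))N\pi_i\pi_rm_k.\tag{9}$$

In particular, $F\ge K'$ with probability tending to one. Given such a stream, the number $R$ of winning slots is hypergeometric with mean $K'F'/F$ and variance at most that mean. Since $K'\pi_r\asymp\min\{Ku^r,Nu^k\}\gg d$,

$$R=(1+o_P(1))\,K'\pi_r\,m_k/m_i\gg d.$$

Each winner has wealth at least $(1-\omega)/\pi_r$. If $\alpha m_k>m_i$, this exceeds $K'/(\alpha R)$ with probability tending to one, and e-BH reports all winners.

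If $\alpha m_k\le m_i$, choose $\alpha'\in(m_i/m_k,1)$. This interval is nonempty because $m_k/m_i\ge m_2>1$. Run the rule at level $\alpha'$ with probability $\alpha/\alpha'$, and otherwise report nothing. The result is valid at level $\alpha$ and has limiting power $\alpha/\alpha'$. Letting $\alpha'\downarrow m_i/m_k$ completes part 1.

*Log growth.* A born slot wins with conditional probability $O(\pi_r)$ and otherwise ends with wealth $\omega$. Its expected log wealth is at most $(1-o(1))\log\omega+O(\pi_r\log(1/\pi_r))$, which tends to $-\infty$. □

## C Proof of Proposition 3

Miss factors are at most one. The wealth of slot $j$ is therefore at most $\Lambda^{H_j}$ at all times, and the same holds for mixtures. Put $H_j=0$ for unfilled slots.

The slots in a nonempty e-BH report have total wealth at least $K/\alpha$. Such a report thus forces $\sum_j(\Lambda^{H_j}-1)\ge K(1-\alpha)/\alpha$. Each event is a hit with conditional probability at most $aw/N$, so

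$$\mathbb E\Lambda^{H_j}\le(1+aw\Lambda/N)^n\le e^{aw\Lambda n/N}.$$

Markov's inequality finishes the proof. □

## D Proof of the i.i.d. limit

### D.1 Validity of the moment certificate

Let $q$ be any i.i.d. law, and let $\nu_q$ be the empirical measure of the values $Nq(v)$. Its moments are $M_i=N^{i-1}\sum_vq(v)^i\ge1$, and $\widehat m_i$ is unbiased for $M_i$.

Two $i$-subsets of events that share $s\ge1$ events are both constant in destination with probability $\sum_vq(v)^{2i-s}\le(\sum_vq(v)^i)^{2-s/i}$. Such pairs form a fraction $O(n^{-s})$ of all pairs, and disjoint subsets are independent. Hence, as in Acharya et al. (2017), for $i\le\ell$,

$$\frac{\operatorname{Var}\widehat m_i}{M_i^2}\le C_\ell\sum_{s=1}^i\Big(n^i\sum_vq(v)^i\Big)^{-s/i}\le C_\ell\sum_{s=1}^i(Nu^i)^{-s/i}.$$

The right side does not depend on $q$ and tends to zero by (1). Define $\xi^3$ as its sum over $i\le\ell$. By Chebyshev's inequality, with probability at least $1-\xi$ we have $|\widehat m_i-M_i|\le\xi M_i$ for all $i\le\ell$. On that event, $\widehat\rho\ge\Psi(\nu_q)$. For the finitely many $N$ with $\xi\ge\alpha$, the rule reports nothing.

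Let $Y$ count the null members of $\mathcal C$. A union bound gives $\mathbb EY\le\tau_N\Psi(\nu_q)$. If $\Psi(\nu_q)=0$, then $Y=0$ almost surely. Otherwise, on the event above, (3) bounds the false discovery proportion by $(\alpha-\xi)Y/\{\tau_N\Psi(\nu_q)\}$. The FDR is therefore at most $(\alpha-\xi)+\xi=\alpha$.

### D.2 Power of the moment certificate

Under $Q_N$ we have $\widehat m_i\to m_i$ in probability for $i\le\ell$. The argument for (9) gives $|\mathcal C|/\tau_N\to m_k$ in probability, and $\tau_N\gg d$.

Suppose the first $\ell$ moments of a sequence $\nu_N$ converge to $m_1,\dots,m_\ell$. The sequence is tight. Each weak limit point is feasible in (6), by uniform integrability for $i<\ell$ and by Fatou's lemma for $i=\ell$. The function $x^k\mathbf 1_{[0,1]}(x)$ is bounded and upper semicontinuous, so $\limsup\Psi(\nu_N)\le\rho$. It follows that $\widehat\rho\le\rho+o_P(1)$.

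If $\alpha m_k>\rho$, then (3) holds with probability tending to one. Otherwise, randomizing the level as in Appendix B.3 gives limiting power arbitrarily close to $\alpha m_k/\rho$. When $\rho=m_k$, simply report everything with probability $\alpha$.

### D.3 The converse in Theorem 4

We may assume $\rho>0$. Fix $\gamma\in(0,\rho/3)$.

*Step 1: a finitely supported profile with exact moments.* Richter's theorem (1957) states that the integrals of finitely many integrable functions under a probability measure are reproduced by a finitely supported probability measure. So there is a finitely supported $\nu$, feasible in (6), with $\Psi(\nu)\ge\rho-\gamma$. There is also a finitely supported $\mu'$ with moments $m_0,\dots,m_\ell$.

Suppose $\Delta=m_\ell-\int x^\ell\,d\nu>0$. The nonzero signed measure $\nu-\mu'$ annihilates all polynomials of degree below $\ell$, so it has more than $\ell$ atoms. Hence $(1-\gamma)\nu+\gamma\mu'$ has distinct atoms $z_1,\dots,z_\ell$. For large $z_0$, add to this measure the divided difference

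$$(1-\gamma)\Delta\sum_{s=0}^{\ell}\frac{\delta_{z_s}}{\prod_{s'\ne s}(z_s-z_{s'})}.$$

This leaves the moments below $\ell$ unchanged and raises the $\ell$th moment to $m_\ell$. The weight at $z_0$ is positive, and the other added weights tend to zero as $z_0\to\infty$.

Whether or not $\Delta>0$, we obtain a finitely supported probability measure, again called $\nu$, with moments exactly $m_0,\dots,m_\ell$ and $\Psi(\nu)\ge\rho-3\gamma$.

Form a vector $y$ of length $N$ from $\lfloor N\nu(\{z\})\rfloor-1$ copies of each atom $z$. Give the remaining $O(1)$ coordinates the common nonnegative value that makes the mean one. Then $y$ is bounded uniformly in $N$, and its first $\ell$ moments are $m_i+O(1/N)$. Define $Q'_N$ from $y$ as $Q_N$ was defined from $x$.

*Step 2: $\mathrm{TV}(Q_N,Q_N')\to0$.* It suffices to compare samples of size $\mathrm{Poi}(2n)$, since these contain at least $n$ events with probability tending to one. Let $F_i$ count the destinations seen exactly $i$ times. Because labels are permuted uniformly, the sample given $(F_1,F_2,\dots)$ is uniform over the compatible sequences in both models. With probability $1-O(Nu^{\ell+1})$, no count exceeds $\ell$. It remains to compare the laws of $(F_1,\dots,F_\ell)$.

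This vector is a sum of $N$ independent vectors. The $v$th equals the $i$th basis vector with probability $p_{vi}=e^{-2ux_v}(2ux_v)^i/i!$, and is zero otherwise. By Roos (1999), such a sum is within total variation

$$C\sum_{i=1}^{\ell}\frac{\sum_vp_{vi}^2}{\sum_vp_{vi}}$$

of a vector of independent Poisson variables with means $\sum_vp_{vi}$, where $C$ is universal. This bound is $O(u)$ for both $x$ and $y$.

Expanding $p_{vi}$ in powers of $u$ through order $\ell$, the matching moments show that corresponding means differ by $O(u)+O(Nu^{\ell+1})=o(1)$. Two Poisson laws differ in total variation by at most the difference of their means, which proves the claim.

*Step 3: false discoveries under $Q_N'$.* Lemma 6 applies equally to $y$. A destination seen $i\le k$ times is therefore null with posterior probability at least

$$\frac{\sum_{s:\,y_s\le1}y_s^i-n}{\sum_sy_s^i}\ge\frac{\Psi(\nu)}{m_k}-o(1).$$

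Here we used $m_i\le m_k$ and the inequality $z^i\ge z^k$ on $[0,1]$. The expected number of destinations seen more than $k$ times is $O(Nu^{k+1})=o(d)$. Since $Q_N'$ is a mixture of i.i.d. laws, every i.i.d.-valid rule satisfies

$$\alpha\ge\Big(\frac{\rho-3\gamma}{m_k}-o(1)\Big)\big\{Q_N'(|\mathcal D|\ge d)-o(1)\big\}.$$

By Step 2 we may replace $Q_N'$ with $Q_N$. Letting $N\to\infty$ and then $\gamma\to0$ completes the proof. □
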